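# A Reciprocity Dichotomy for Computing First-Order Equilibria of Non-convex Partially-Decoupled Games with Quadratic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially-decoupled game, each agent drives its own nonlinear system and interacts with the others through outputs such as position or lap progress. This work asks when the cost of finding an open-loop equilibrium is independent of the size of the agents' own control problems. Agents have convex control sets, and non-convex costs and outputs with fixed smoothness bounds. The target is an $\varepsilon$-approximate first-order equilibrium, and cost is the number of first-order evaluations. A dichotomy is proved for every fixed quadratic coupling matrix $A$, without shared constraints. If $(Q+A)^{-1}$ has symmetric diagonal blocks for all block-diagonal symmetric $Q$, a sequential convexification method succeeds from any initial guess at a cost independent of dimension. Otherwise, for some fixed accuracy and smoothness bound, every randomized method has cost exponential in the dimension. Explicit dimension-free bounds $\exp(\mathrm{poly}(1/\varepsilon))$ are also obtained for two classes of nonlinear couplings: two-agent zero-sum games, and general-sum games with one scalar output per agent. The second class allows shared output constraints in exact-penalty form. For deterministic methods these bounds cannot be made polynomial.

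## Nomenclature

| Symbol | Meaning |
|---|---|
| $[N]$, $-i$ | the set of agents; all agents other than $i$ |
| $u^i\in U^i\subset\mathbb R^{n_i}$ | control sequence of agent $i$ |
| $\Phi^i$, $Y^i$ | private cost and output map |
| $y^i,\ p^i\in\mathbb R^{k_i}$ | output and its price |
| $g^i$, $A$ | coupling cost; matrix of a quadratic coupling |
| $r^i$ | stationarity residual |
| $\Pi_U$, $\Vert\cdot\Vert$ | Euclidean projection onto $U$; Euclidean or operator norm |

## I. Introduction

Racing, pursuit-evasion and spacecraft proximity operations lead to games in which every agent solves a non-convex optimal control problem. Practical solvers include iterative linear-quadratic games [2], ALGAMES [3] and DG-SQP [4]. Outland and Arya [1] brought sequential convexification [5] to this setting. They work with *partially-decoupled* generalized Nash equilibrium problems (PDGNEPs), in which no agent's control enters another agent's dynamics, and aim for a method that is both fast and globally convergent. Their analysis does not bound the number of convex subproblems. This leaves a basic question: what does partial decoupling buy computationally?

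For a single agent, $O(\varepsilon^{-2})$ convex steps reach an $\varepsilon$-stationary point in any dimension. Dimension-free bounds extend to potential games [6] and to nonconvex-concave min-max problems [7], and recent solvers exploit closeness to a potential game [8]. Low-rank interaction is known to help in bimatrix games [9], where each agent's own problem is linear. In contrast, general fixed-point problems need exponentially many queries [10, 11]. So does nonconvex-nonconcave min-max optimization at inverse-polynomial accuracy [12]. These results do not settle the case in which every agent has a large non-convex problem but the agents interact through a few outputs.

We settle the dependence on dimension in this case for all quadratic couplings. We fix the coupling and let the agents' systems be arbitrary, subject to convex control sets and fixed smoothness bounds. We count the evaluations needed for a first-order $\varepsilon$-equilibrium. Shared constraints appear only in item 2.

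1. **Dichotomy** (Theorems IV.7 and V.2). A quadratic coupling admits a dimension-free bound if and only if it is *reciprocal*, an algebraic condition given in Definition II.2. Every other quadratic coupling needs exponentially many evaluations in the dimension, at some fixed accuracy and smoothness bound.
2. **Scalar outputs** (Theorem IV.4). With one scalar output per agent, every smooth general-sum coupling is solved with $N\exp(O(\varepsilon^{-8}))$ evaluations. Shared output constraints with capped multipliers are allowed. No potential or monotonicity is needed.
3. **Signed potentials** (Theorem IV.2). Weighted potential games with weights of either sign, including two-agent zero-sum games, are solved with $\exp(O(\varepsilon^{-4}))$ evaluations.
4. **Dependence on accuracy** (Theorem V.3). Deterministic methods need $\exp(\varepsilon^{-c})$ evaluations, for some $c>0$, already for the zero-sum coupling $y^1y^2$ of two scalars.

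The upper bounds locate the boundary of dimension dependence and are too large for real-time use. The bound for a general reciprocal coupling is finite but not explicit.

Several ideas are borrowed. The mixed boundary conditions of Lemma IV.1 are those of Shilnikov's problem [13]. Lemma IV.3 is a dimension-free counterpart of Browder's continuation theorem [14]. Its proof uses Chaperon's generating functions [15] and an action comparison of the kind used in symplectic topology [16, 17]. Its closest relative there is the connectedness of compact $\gamma$-supports [18]. Rank-one cuts play the same exceptional role in Lemma IV.5 as in Loewy's theorem on principal minors [19]. Lemma V.1 adapts the hidden paths of [10, 11] and the random directions of [20].

Section II formulates the problem and Section III gives the algorithm. Section IV proves the upper bounds and Section V the lower bounds. Section VI applies them to pursuit and racing games, and Section VII concludes.

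## II. Problem Formulation

After time discretization, agent $i$ chooses a control sequence $u^i$ in a nonempty compact convex set $U^i\subset\mathbb R^{n_i}$. By partial decoupling, its trajectory depends on $u^i$ alone and can be eliminated. What remains is a private cost $\Phi^i(u^i)$ and an output $Y^i(u^i)\in\mathbb R^{k_i}$. We call $(U^i,\Phi^i,Y^i)$ the *plant* of agent $i$.

**Problem 1 (PDGNEP in output form).** With $y=(Y^1(u^1),\dots,Y^N(u^N))$, each agent solves
$$\min_{u^i\in U^i}\ \Phi^i(u^i)+g^i(y)\qquad\text{s.t.}\quad C(y)\le 0 .$$

The functions $g^i$ and $C=(C_1,\dots,C_q)$ are of class $\mathcal C^2$. Except in Theorem IV.4, $q=0$.

**Assumption 1 ($L$-plants).** For some $L\ge1$, the maps $\Phi^i,Y^i,\nabla\Phi^i,DY^i$ are bounded in norm by $L$ on $U^i$, and $\nabla\Phi^i,DY^i$ are $L$-Lipschitz.

For a price $p\in\mathbb R^{k_i}$, define
$$F^i(u,p)=\nabla\Phi^i(u)+DY^i(u)^Tp,\qquad r^i(u,p)=\|u-\Pi_{U^i}(u-F^i(u,p))\| .$$
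Fix a multiplier cap $\bar\mu>0$, and let $p^i(y,\mu)=\nabla_{y^i}(g^i+\mu^TC)(y)$.

**Definition II.1 ($\varepsilon$-equilibrium).** A profile $u$, with $\mu\in[0,\bar\mu]^q$, is an $\varepsilon$-equilibrium if
$$r^i(u^i,p^i(y,\mu))\le\varepsilon\quad\forall i\in[N],\qquad \|\mu-\Pi_{[0,\bar\mu]^q}(\mu+C(y))\|_\infty\le\varepsilon .$$

*Remark.* These are the first-order conditions of a variational equilibrium with exact-penalty weight $\bar\mu$. If $\mu_l<\bar\mu-\varepsilon$, then $|\min(\mu_l,-C_l(y))|\le\varepsilon$, which is approximate feasibility and complementarity. A constraint whose multiplier reaches the cap may be violated. Brouwer's theorem always gives a $0$-equilibrium. A Nash equilibrium need not exist, as the costs $\pm(u^1-u^2)^2$ on $[-1,1]^2$ show.

An algorithm knows the coupling, $L$ and the sets $U^i$. An *evaluation* returns $\Phi^i,Y^i$ and their first derivatives at one point of $U^i$. Other computation is not counted. A bound is *dimension-free* if it depends only on the coupling, $L$ and $\varepsilon$.

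**Definition II.2 (Reciprocal coupling).** A quadratic coupling is $g^i(y)=\sum_{j\ne i}(y^i)^TA_{ij}y^j$, where the block matrix $A$ has $A_{ii}=0$. It is *reciprocal* if every diagonal block of $(Q+A)^{-1}$ is symmetric whenever $Q$ is block-diagonal and symmetric and $Q+A$ is invertible.

*Remark.* This covers all quadratic functions of the outputs, because terms in $y^i$ alone can be moved into $\Phi^i$ and terms without $y^i$ do not affect agent $i$. If the private costs were $\frac12(y^i)^TQ_iy^i$, the $i$th diagonal block would describe how agent $i$'s equilibrium output responds to a push on that output. Reciprocity requires this response to be symmetric. It is a rational identity in $Q$, so one generic $Q$ tests it.

## III. Proposed Solution via Price Schedules

### A. The Convex Subproblem

We omit the agent index when only one plant is involved. Given a price $p$ and a step size $\eta\in(0,1]$, the agent linearizes its plant and solves
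$$S(u,\eta,p)=\operatorname*{arg\,min}_{v\in U}\ \langle F(u,p),v-u\rangle+\frac{\|v-u\|^2}{2\eta}=\Pi_U(u-\eta F(u,p)).$$
We set $S(u,0,p)=u$. For $v=S(u,\eta,p)$, the standard projection inequalities give
$$\langle F(u,p),v-u\rangle\le-\|v-u\|^2/\eta,\qquad r(u,p)\le\|v-u\|/\eta .\tag{1}$$
For $\|p\|\le P$, the map $F$ is bounded by $L_P=L(1+P)$ and is $L_P$-Lipschitz in $u$. The residual $r$ is $(2+L_P)$-Lipschitz in $u$ and $L$-Lipschitz in $p$.

Each agent has an arbitrary initial control. A control is *$(M,P)$-reachable* if it results from the initial control by $M$ steps with $\eta_t\in[0,1]$ and $\|p_t\|\le P$. The reachable set grows with $M$ and $P$.

### B. The Algorithm

**Algorithm 1.** The parameters are $M$, $P\ge1$ and $\delta\in(0,1)$.

1. Each agent takes a $\theta$-net of $[0,1]\times\{\|p\|\le P\}$ in the metric $|\Delta\eta|+\|\Delta p\|$, where $\theta=\delta(1+L_P)^{-M}$.
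2. It runs every schedule of $M$ steps from the net and stores the endpoints, with their evaluations, in a library.
3. A coordinator returns the tuple of library entries, and the multiplier, with the smallest residual in Definition II.1.

**Lemma III.1 (Libraries).** Every $(M,P)$-reachable control is within $\delta$ of a library entry. For fixed $L$ and $P$, agent $i$ uses $\exp\big(O(k_iM(M+\log(1/\delta)))\big)$ evaluations.

*Proof.* Rounding a schedule to the net produces errors with $d_{t+1}\le(1+L_P)d_t+L_P\theta$ and $d_0=0$. Hence $d_M\le\delta$. The net can be chosen with at most $(5P/\theta)^{k_i+1}$ points, and each schedule uses $M+1$ evaluations. ∎

Step 3 uses no evaluations, and all residuals are Lipschitz. So if an $\varepsilon/2$-equilibrium consists of $(M,P)$-reachable controls, Algorithm 1 returns an $\varepsilon$-equilibrium when $\delta$ is a small multiple of $\varepsilon$. It remains to bound $M$ and $P$ independently of the dimension.

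## IV. Convergence Analysis

We first prove a descent lemma and use it for signed potentials and for scalar outputs. We then show that every reciprocal coupling is assembled from these two types, and that solutions can be assembled in the same way.

### A. Forward-Backward Descent

Take $L$-plants, real weights $c_i$ with $|c_i|\ge1$, and a finite-dimensional auxiliary variable $\xi$, which may be absent. For $0\le t<M$, let
$$E_t(u,\xi)=\sum_ic_i\Phi^i(u^i)+W_t(Y(u),\xi)+\tfrac12\xi^TB\xi .$$
Here $B$ is symmetric and nonsingular, and $W_t\in\mathcal C^2$. On the set where all $\|y^i\|\le L$, we assume that $\nabla_\xi W_t$ is bounded and that $\|\nabla_yW_t\|$, $\|\nabla^2W_t\|$ and $\|B\|$ are at most $K$.

**Lemma IV.1 (Forward-backward descent).** There is $\eta>0$, depending only on $L$, $K$ and the weights, with the following property. There are points $z_t=(u_t,\xi_t)$, $0\le t\le M$, such that every $u^i_t$ is $(M,K)$-reachable, $\xi_M=\xi_0$, and
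$$E_t(z_{t+1})\le E_t(z_t)-\frac\eta8e_t^2,\qquad e_t^2=\sum_ir^i(u_t^i,p^i_t)^2+\|\nabla_\xi E_t(z_t)\|^2,\tag{2}$$
where $p_t^i=c_i^{-1}\nabla_{y^i}W_t(Y(u_t),\xi_t)$.

*Proof.* The gradient of $E_t$ has a Lipschitz constant $\Lambda\ge K$ depending only on $L$, $K$ and the weights. Take $\eta=1/(4(\Lambda+2+L_K))$. We look for a solution of
$$\begin{aligned}u^i_{t+1}&=S(u^i_t,\eta,p^i_t)&&\text{if }c_i>0,\\ u^i_t&=S(u^i_{t+1},\eta,p^i_t)&&\text{if }c_i<0,\\ \xi_{t+1}&=\xi_t-\eta\nabla_\xi E_t(z_t),&&\xi_M=\xi_0 .\end{aligned}$$
The initial control is placed at $t=0$ if $c_i>0$ and at $t=M$ if $c_i<0$.

Given trial sequences $(p_t,\xi_t)$ with $\|p_t^i\|\le K$, the first two lines determine $u_t$ continuously. Define new prices by the formula in the statement. Define a new auxiliary sequence as the periodic solution of
$$\hat\xi_{t+1}=(I-\eta B)\hat\xi_t-\eta\nabla_\xi W_t(Y(u_t),\xi_t).$$
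This solution exists and is unique, because the eigenvalues of $I-\eta B$ are positive and different from $1$. The resulting map on trial sequences is continuous and has bounded range. Brouwer's theorem gives a fixed point, which solves the system.

Let $d=z_{t+1}-z_t$, and note that $\nabla_{u^i}E_t(z_t)=c_iF^i(u_t^i,p_t^i)$. If $c_i>0$, Eq. (1) gives $\langle\nabla_{u^i}E_t(z_t),d^i\rangle\le-\|d^i\|^2/\eta$. The same holds for the $\xi$ component. If $c_i<0$, Eq. (1) at $u^i_{t+1}$ gives
$$\langle F^i(u^i_t,p^i_t),d^i\rangle\ge(1/\eta-L_K)\|d^i\|^2\ge\tfrac3{4\eta}\|d^i\|^2,$$
and we multiply by $c_i\le-1$. Therefore
$$E_t(z_{t+1})-E_t(z_t)\le\Big(-\frac3{4\eta}+\frac\Lambda2\Big)\|d\|^2\le-\frac{\|d\|^2}{2\eta}.$$
Finally, Eq. (1) and the Lipschitz bound on $r^i$ give $e_t\le2\|d\|/\eta$. ∎

**Theorem IV.2 (Signed potentials).** Let Assumption 1 hold, with no shared constraints. Suppose that $c_i\nabla_{y^i}g^i=\nabla_{y^i}W$ for a function $W$ and nonzero real weights $c_i$. From any initial controls, Algorithm 1 finds an $\varepsilon$-equilibrium with $M=O(\varepsilon^{-2})$ and $\exp(O(\varepsilon^{-4}))$ evaluations. The constants depend only on $L$ and the coupling.

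*Proof.* Scale $W$ and the weights so that $|c_i|\ge1$. Apply Lemma IV.1 with $W_t=W$ and no $\xi$. Since $E_t$ is bounded and independent of $t$, summing Eq. (2) gives $\min_te_t^2=O(1/M)$. Apply Lemma III.1. ∎

Two-agent zero-sum games have $c_1=1$, $c_2=-1$ and $W=g^1$.

### B. Scalar Outputs

A *saturation at level $R$* is a smooth odd function $\sigma$ with $\sigma(s)=s$ for $|s|\le R$, such that $0\le\sigma'\le1$ and $\sigma'$ has compact support. For $\xi=(a_0,\dots,a_{m-1},q_1,\dots,q_m)$, define
$$\Omega(\xi)=\sum_{j=1}^{m-1}q_ja_j-\sum_{j=1}^mq_ja_{j-1}.$$
This quadratic form is nonsingular, and its Hessian has norm at most $2$ for every $m$.

**Lemma IV.3 (Dimension-free continuation).** Let $P\ge1$ and $0<\delta<1/8$. There are $M=O(\delta^{-4})$ and $K=O(1)$, with constants depending only on $L$ and $P$, such that the following holds for every $L$-plant with scalar output and every initial control.

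Call $(y,p)$ *attained* if $|p|<P$ and $y=Y(u)$ for an $(M,K)$-reachable $u$ with $r(u,p)\le\delta$. Then some finite sequence of attained pairs, with consecutive distances at most $4\delta$, starts in $\{p\le-P+4\delta\}$ and ends in $\{p\ge P-4\delta\}$.

*Proof.* The values of $M$ and $K$ chosen below depend only on $L,P,\delta$. Suppose that the conclusion fails for them.

*A separating function.* Let $Z$ consist of the attained pairs and the two half-planes $|p|\ge P$. Let $Z^+$ consist of the points joined to $\{p\ge P\}$ by a sequence in $Z$ with steps at most $4\delta$. Then $Z^+$ misses $\{p\le-P\}$, since otherwise the interior points of a shortest joining sequence would prove the lemma. Also, $Z^+$ is at distance at least $4\delta$ from $Z\setminus Z^+$.

Mollify the indicator of the $2\delta$-neighborhood of $Z^+$ at scale $\delta/2$. This gives a smooth $h$ that equals $1$ within $\delta$ of $Z^+$ and $0$ within $\delta$ of $Z\setminus Z^+$. It satisfies $\|\nabla h\|\le K_0/\delta$ and $\|\nabla^2h\|\le K_0/\delta^2$ for an absolute constant $K_0$.

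*Two energies.* Let $\sigma$ be a saturation at level $L+P+1$, and set
$$K_1=L+P(L+1)+P+1,\qquad K_2=2L+2(L+P)\sup|\sigma|,\qquad \kappa=\frac{\delta^2}{4K_0}.$$
Choose $m=O(\delta^{-2})$ with $\kappa m>2K_1+K_2$. For $s=\pm P$, define
$$E^s(u,\xi)=\Phi(u)+Y(u)\sigma(q_m)+s\,\sigma(a_0)+\Omega(\xi)-\kappa\sum_{j=1}^mh(a_{j-1},q_j).$$
The terms of the last sum involve disjoint pairs of variables. Hence Lemma IV.1 applies with $K$ depending only on $L$ and $P$. The price is $\sigma(q_m)$. For all $s,s',u,u',\xi$,
$$|E^s(u,\xi)-E^{s'}(u',\xi)|\le K_2.\tag{3}$$

*Values at nearly critical points.* Suppose that $u$ is reachable and that the residual $e$ of Eq. (2) at $(u,\xi)$ is at most $\delta/(4\sqrt{2m})$. We claim that
$$E^s\le K_1-\kappa m\quad\text{if }s=P,\qquad E^s\ge-K_1\quad\text{if }s=-P.\tag{4}$$
Put $a_m=Y(u)\sigma'(q_m)$ and $q_0=s\sigma'(a_0)$. For $1\le j\le m$,
$$\begin{aligned}\partial_{q_j}E^s&=a_j-a_{j-1}-\kappa\,\partial_2h(a_{j-1},q_j),\\ \partial_{a_{j-1}}E^s&=q_{j-1}-q_j-\kappa\,\partial_1h(a_{j-1},q_j).\end{aligned}\tag{5}$$
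Let $\epsilon_j$ be the sum of the absolute values of these two derivatives. Then $\sum_j\epsilon_j\le\delta/4$. The point $w=(a_m,q_m)$ lies in $Z$: either $|q_m|\ge P$, or $w=(Y(u),\sigma(q_m))$ is attained. Thus $h$ is constant within $\delta$ of $w$.

We show by downward induction that $\|(a_j,q_j)-w\|\le\sum_{l>j}\epsilon_l$. Assume this for $j$. Since $\kappa\|\nabla h\|\le\delta/4$, the first line of Eq. (5) puts $(a_{j-1},q_j)$ within $\delta/2$ of $w$. At that point $h=h(w)$ and $\nabla h=0$, so Eq. (5) gives the bound for $j-1$.

In particular $|a_0|\le L+1$, so $q_0=s$. It follows that $h(w)=h(a_0,s)$, which is $1$ for $s=P$ and $0$ for $s=-P$. Also $|q_j|\le P+1$ for all $j$, so
$$E^s=\Phi(u)+sa_0+\sum_{j=1}^mq_j(a_j-a_{j-1})-\kappa m\,h(w).$$
The first three terms have total absolute value at most $K_1$. This proves Eq. (4).

*Contradiction.* Apply Lemma IV.1 with $M$ even, using $E^P$ for $t<M/2$ and $E^{-P}$ afterwards. By Eq. (3) and $\xi_M=\xi_0$, we have $\frac\eta8\sum_te_t^2\le2K_2$. For a suitable $M=O(m/\delta^2)$, there are therefore times $t<M/2\le t'$ at which Eq. (4) applies. Between them the energy does not increase, except by at most $K_2$ at the switch. Thus
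$$-K_1\le E^{-P}(z_{t'})\le E^P(z_t)+K_2\le K_1+K_2-\kappa m,$$
contrary to the choice of $m$. ∎

*Remark.* The sequence is connected only in the output-price plane. The controls behind consecutive pairs may be far apart.

**Theorem IV.4 (General-sum games with scalar outputs).** Let Assumption 1 hold with all $k_i=1$, and allow shared constraints as in Definition II.1. Suppose that on $[-L,L]^N\times[0,\bar\mu]^q$ we have $|p^i|\le\Lambda$, and that every $p^i$ and $C_l$ is $\Lambda$-Lipschitz in $y$ for the maximum norm. From any initial controls, Algorithm 1 finds an $\varepsilon$-equilibrium with $M=O(\varepsilon^{-4})$ and $N\exp(O(\varepsilon^{-8}))$ evaluations. The constants depend only on $L$ and $\Lambda$, and the same libraries serve every such game.

*Proof.* Apply Lemma IV.3 with $P=\Lambda+1$. Join each agent's sequence into a polygonal path $(\alpha_i,\pi_i):[0,1]\to\mathbb R^2$, and write $\alpha(t)=(\alpha_i(t_i))_i$. By Brouwer's theorem, the map
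$$t_i\mapsto\Pi_{[0,1]}\big(t_i-\pi_i(t_i)+p^i(\alpha(t),\mu)\big),\qquad\mu\mapsto\Pi_{[0,\bar\mu]^q}\big(\mu+C(\alpha(t))\big)$$
has a fixed point. Since $\pi_i(0)<-\Lambda$ and $\pi_i(1)>\Lambda$, each $t_i$ is interior. Hence $\pi_i(t_i)=p^i(\alpha(t),\mu)$.

Move each $t_i$ to an adjacent vertex and take the control that attains that vertex. All residuals are then at most $\delta+4L(1+\Lambda)\delta$. Take $\delta$ to be a small multiple of $\varepsilon$ and apply Lemma III.1. ∎

### C. Structure of Reciprocal Couplings

Call $A$ *irreducible* if the directed graph with an arc $(i,j)$ whenever $A_{ij}\ne0$ is strongly connected.

**Lemma IV.5 (Decomposition).** If $A$ is reciprocal and irreducible, at least one of the following holds.

- **(a)** There are nonzero weights with $c_iA_{ij}=c_jA_{ji}^T$ for all $i,j$.
- **(b)** There are unit vectors $e_i$ and scalars $a_{ij}$ with $A_{ij}=a_{ij}e_ie_j^T$.
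- **(c)** The agents split into sets $I,J$, each with at least two members, such that $A_{IJ}=b_Id_J^T$ and $A_{JI}=b_Jd_I^T$ have rank one.

In case (c), the coupling
$$A^{(I)}=\begin{pmatrix}A_{II}&b_I\\ d_I^T&0\end{pmatrix},$$
in which $J$ is replaced by one scalar agent, is reciprocal and irreducible. So is the analogous $A^{(J)}$.

*Proof.* If $N=1$, (a) holds, so let $N\ge2$. Put $H=Q+A$ and $G=H^{-1}$. We work over the field of rational functions in the entries of $Q$. For any partition $I,J$,
$$G_{II}^{-1}=H_{II}-A_{IJ}H_{JJ}^{-1}A_{JI},\quad G_{IJ}=-G_{II}A_{IJ}H_{JJ}^{-1},\quad G_{JI}=-H_{JJ}^{-1}A_{JI}G_{II}.\tag{6}$$
In particular, $G_{IJ}$ and $A_{IJ}$ have the same rank.

*No block of $G$ vanishes.* Expand $G=R-RAR+\cdots$ in $R=Q^{-1}$. Choose a shortest path $i,i_1,\dots,j$ and set the blocks of $R$ off this path to zero. The lowest term of $G_{ij}$ is $\pm R_iA_{ii_1}R_{i_1}\cdots R_j$. It is nonzero for generic symmetric blocks, because $Xvv^TX'\neq0$ for nonzero matrices $X,X'$ and generic $v$.

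*Opposite blocks are proportional.* Let $\partial$ be the derivative with respect to $Q_l$ in the direction $vv^T$. Then $\partial G_{ij}=-G_{il}vv^TG_{lj}$. Since $\partial G_{ii}$ is symmetric, $G_{il}v$ and $G_{li}^Tv$ are linearly dependent for all $v$.

Two nonzero matrices with this property are proportional or have the same one-dimensional column space. Indeed, if one has rank at least two, comparing the ratios at $v$, $v'$ and $v+v'$ shows that the ratio is constant. Exchanging $i$ and $l$ gives the same alternative for row spaces. Rank-one matrices with equal row and column spaces are also proportional. Hence
$$G_{ji}^T=\rho_{ij}G_{ij}$$
for nonzero rational functions $\rho_{ij}$, with $\rho_{ii}=1$. Differentiating this identity gives
$$(\rho_{ij}-\rho_{il}\rho_{lj})\,G_{il}vv^TG_{lj}=(\partial\rho_{ij})\,G_{ij}.\tag{7}$$

*Case (b).* Suppose that $G_{i,-i}$ has rank one for every $i$. The matrices $G_{i,-i}$ and $G_{-i,i}^T$ have the same column space. By Eq. (6) and the symmetry of $G_{ii}$, the matrices $A_{i,-i}$ and $A_{-i,i}^T$ have the same one-dimensional column space. This gives (b).

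From now on, fix $i$ with $\operatorname{rank}G_{i,-i}\ge2$.

*Case (a).* Suppose that no two distinct $j,l\ne i$ give blocks $G_{ij},G_{il}$ with the same one-dimensional column space. We claim that $\rho_{ij}=\rho_{il}\rho_{lj}$ for all $j,l$. This is immediate unless $i,j,l$ are distinct. If it failed for distinct indices, Eq. (7) for generic $v$ would force $G_{ij}$ and $G_{il}$ to have such a common column space.

Eq. (7) now shows that every $\rho_{ij}$ is constant, and $\rho_{lj}=\rho_{ij}/\rho_{il}$. Thus $G\operatorname{diag}(\rho_{ij}I)_j$ is symmetric. Its inverse is also symmetric, which gives (a) with $c_j=1/\rho_{ij}$.

*Case (c).* Otherwise, some vector $a$ spans the column space of $G_{ij}$ for at least two indices $j\ne i$. Let $I$ be the set of all these indices, so that $G_{iI}=ab^T$. The complement $J$ contains $i$ and, by the rank assumption, another agent.

For $l\in J\setminus\{i\}$, replace $Q_l$ by $Q_l+vv^T$. The block $G_{iI}$ becomes
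$$ab^T-\frac{G_{il}v\;v^TG_{lI}}{1+v^TG_{ll}v},$$
and it still has rank at most one. For generic $v$, the vector $G_{il}v$ is independent of $a$, so $v^TG_{lI}$ is a multiple of $b^T$. Hence $G_{JI}$ has rank one. The same argument for $A^T$ produces the same set $I$ and shows that $G_{IJ}$ has rank one. Eq. (6) gives (c).

*The smaller couplings.* In case (c),
$$G_{II}=(H_{II}-x\,b_Id_I^T)^{-1},\qquad x=d_J^TH_{JJ}^{-1}b_J .$$
The function $x$ of $Q_J$ is not constant, because $G_{jl}vv^TG_{lj}\ne0$ for $j\in I$, $l\in J$ and generic $v$. So the displayed inverse has symmetric diagonal blocks for infinitely many real $x$, and therefore identically in $x$. Taking $x=1/Q_*$, where $Q_*$ is the entry of the new scalar agent, proves that $A^{(I)}$ is reciprocal. Its graph is a contraction of the graph of $A$, so it is irreducible. The same applies to $A^{(J)}$. ∎

### D. All Reciprocal Couplings

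To join solutions across a cut, we represent the far side by a curve in the output-price plane. A *wire* is the image of the line $\{y=0\}$ under a compactly supported area-preserving diffeomorphism of the $(y,p)$-plane. We use two classical facts.

- **(W1)** A smoothly embedded line that agrees with $\{y=0\}$ outside a compact set and has $\int y\,dp=0$ is a wire. This follows from the Schoenflies theorem and Moser's argument [21].
- **(W2)** Every compactly supported area-preserving diffeomorphism of the plane is a finite composition of diffeomorphisms $\varphi_j:(a,q)\mapsto(a',q')$ given by
$$a'=a-\partial_2S_j(a,q'),\qquad q'=q+\partial_1S_j(a,q'),$$
with smooth compactly supported $S_j$. The group is connected [21, 22], and maps near the identity have this form [15].

By (W1), if a connected open set meets both $\{p<-R\}$ and $\{p>R\}$, it contains the part of some wire in $\{|p|\le R\}$. To see this, take a smooth simple arc across the strip, then extend it and correct the area outside the strip.

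Assign wires to some of the agents with $k_i=1$, and plants to all the others. An *$\varepsilon$-solution* is a vector $y$ such that:

- for each plant, $y^i=Y^i(u^i)$ for a control with $r^i(u^i,(Ay)^i)\le\varepsilon$;
- for each wire, $(y^i,(Ay)^i)$ is within $\varepsilon$ of that wire.

**Lemma IV.6 (Gluing).** Let $A$ be reciprocal and irreducible. For every assignment of wires, every $L$ and every $\varepsilon>0$, there are $M,P$ such that all choices of $L$-plants and initial controls admit an $\varepsilon$-solution with $(M,P)$-reachable controls.

*Proof.* We use induction on $N$ and the cases of Lemma IV.5. Only case (c) uses the induction hypothesis.

*Case (a).* Scale the weights so that $|c_i|\ge1$. With $D=\operatorname{diag}(c_iI)$, the matrix $DA$ is symmetric. By (W2), write each wire as $(\varphi_m\circ\cdots\circ\varphi_1)^{-1}\{y=0\}$. Give it variables $\xi^i=(a_0,\dots,a_{m-1},q_1,\dots,q_m)$ and the output $y^i=\sigma(a_0)$. The saturation level is chosen to exceed $|y|+1$ on the wire. Define
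$$E=\sum_{\text{plants}}c_i\Phi^i+\sum_{\text{wires}}c_i\Big(\Omega(\xi^i)+\sum_jS_j(a_{j-1},q_j)\Big)+\tfrac12y^TDAy .$$
Apply Lemma IV.1 with $E_t=E$. Since $\xi_M=\xi_0$, the difference $E(z_0)-E(z_M)$ is bounded independently of $M$ and of the plants. So some $e_t$ is $O(M^{-1/2})$. The price of plant $i$ is $(Ay)^i$, as required.

For a wire, put $q_0=(Ay)^i\sigma'(a_0)$ and $a_m=0$. The derivatives of $E/c_i$ in its variables are
$$a_j-a_{j-1}+\partial_2S_j(a_{j-1},q_j),\qquad q_{j-1}-q_j+\partial_1S_j(a_{j-1},q_j).$$
Hence $(a_j,q_j)=\varphi_j(a_{j-1},q_{j-1})+O(e_t)$. The maps $\varphi_j$ and their inverses are Lipschitz, so $(a_0,q_0)$ is within $O(e_t)$ of the wire. For large $M$ the saturation is then inactive, and $(a_0,q_0)=(y^i,(Ay)^i)$.

*Case (b).* Use the scalar outputs $e_i^TY^i$, with $e_i=1$ for wires. Outputs of plants and wires are bounded, so all prices are bounded. Repeat the proof of Theorem IV.4, using a sufficiently long subarc as the path of each wire.

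*Case (c).* The two sides exchange the scalars $s=d_J^Ty^J$ and $t=d_I^Ty^I$:
$$(Ay)^I=A_{II}y^I+b_Is,\qquad(Ay)^J=A_{JJ}y^J+b_Jt .$$
Choose an integer $R$ such that $|d_J^Ty^J|$ and $|d_I^Ty^I|$ are at most $R-1$ whenever the plant outputs have norm at most $L$ and the wire outputs are within $1$ of their ranges.

Divide $[-R,R]^2$ in the $(s,t)$-plane into closed square cells of side $\delta<1$. A *crossing* is a sequence of distinct cells, consecutive ones intersecting, that joins two opposite sides. There are finitely many crossings. For each bottom-to-top crossing, choose a wire in the coordinates $(y,p)=(s,t)$ whose part in $|t|\le R$ is within $\delta$ of the crossing. For each left-to-right crossing, do the same in the coordinates $(y,p)=(t,s)$.

Assign the wires of the first kind in turn to the new agent of $A^{(I)}$, and those of the second kind to the new agent of $A^{(J)}$. By induction and finiteness, one pair $M,P$ gives accuracy $\delta$ in all these problems.

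Now fix the plants and initial controls. Let $Z_I$ be the set of pairs $(s,d_I^Ty^I)$ for which $y^I$ is a reachable $\delta$-solution of the agents in $I$ with input $s$. Define $Z_J$ in the same way from the pairs $(d_J^Ty^J,t)$. By the choice of $R$, the set $Z_I$ comes within $2\delta$ of every bottom-to-top crossing, and $Z_J$ comes within $2\delta$ of every left-to-right crossing.

Color a cell black if it is within $2\delta$ of $Z_I$, and white otherwise. The Hex theorem [23] states that there is a white bottom-to-top crossing or a black left-to-right crossing. The first is impossible, and $Z_J$ comes within $2\delta$ of the second. Thus $Z_I$ and $Z_J$ contain points at distance at most $6\delta$. Joining the corresponding $y^I$ and $y^J$ changes each price by $O(\delta)$. For small $\delta$, the result is an $\varepsilon$-solution. ∎

**Theorem IV.7 (Reciprocal couplings are dimension-free).** Let $A$ be a reciprocal quadratic coupling, with no shared constraints. For every $L$ and $\varepsilon$, there are parameters with which Algorithm 1 finds an $\varepsilon$-equilibrium for all $L$-plants and all initial controls. The number of evaluations depends only on $A$, $L$ and $\varepsilon$.

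*Proof.* Order the strongly connected components so that each is influenced only by itself and earlier ones. Then $Q+A$ is block triangular, so each component is reciprocal.

Apply Lemma IV.6 to the components in order, with no wires and accuracy $\varepsilon/2$. Earlier components add a fixed, bounded price $\bar p^i$ for agent $i$. Absorb it by replacing $\Phi^i$ with $\Phi^i+(\bar p^i)^TY^i$. This increases $L$ by a bounded factor, and steps of the new plant are steps of the old plant with shifted prices. Lemma III.1 completes the proof. ∎

*Remark.* The parameters need not be known. Since residuals can be checked, one may try $M=P=1,2,\dots$ until the algorithm succeeds.

## V. Lower Bounds

Any plant can be realized by a one-step system whose terminal state is $(u,Y(u))$. The bounds below therefore also apply to methods that linearize the dynamics stage by stage.

### A. Non-reciprocal Couplings

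For a vector field $F$ on $U$, its residual at $u$ is $\|u-\Pi_U(u-F(u))\|$.

**Lemma V.1 (A hidden path).** There are absolute constants $L_0,\varepsilon_0,c>0$ with the following property. For large $n$, there is a distribution over $L_0$-plants on a fixed set $U\subset\mathbb R^{n+1}$, with output $(a,b)\in\mathbb R^2$, such that every algorithm using at most $e^{cn}$ evaluations has probability below $1/2$ of finding a point where
$$F=\nabla\Phi+a\nabla b-b\nabla a$$
has residual at most $\varepsilon_0$.

*Proof.* *The path.* Let $\beta$ be smooth and supported in $[0,2]$, with $\beta,\beta'>0$ on $(0,1]$. Let $\beta_0$ be smooth, with $\beta_0(t)=t$ for $t\le1$ and $\beta_0(t)=0$ for $t\ge2$. Take unit vectors $v_0,\dots,v_\ell\in\mathbb R^n$ whose pairwise inner products are at most $\nu$ in absolute value, and set
$$\Gamma(t)=\beta_0(t)v_0+\sum_{j=1}^\ell\beta(t-j)v_j,\qquad-1\le t\le\ell+1 .$$
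The curve and its first three derivatives are bounded by a constant $K_0$. There is $c_0>0$, independent of $n$ and $\ell$, such that for all small $\nu$,
$$\begin{aligned}\|\Gamma(s)-\Gamma(t)\|&\ge c_0\min(|s-t|,1),\\ \|\alpha\Gamma(t)+\alpha'\Gamma'(t)\|&\ge c_0(\alpha+\alpha')\qquad(t\ge\tfrac12,\ \alpha,\alpha'\ge0).\end{aligned}\tag{8}$$

To verify this, first take orthonormal vectors. For $t\le1$, $\Gamma(t)=tv_0$. For $t\in(j,j+1]$ with $j\ge1$, only $v_{j-1}$ and $v_j$ occur, and the coefficient of $v_j$ is positive with positive derivative. Thus $\Gamma$ is an injective immersion, and the left side of the second inequality is nonzero unless $\alpha=\alpha'=0$. Distant parameters involve disjoint vectors, and the shape is periodic for $t\ge2$, so compactness gives uniform constants. Each inequality involves at most four vectors, so it persists for small $\nu$.

Let $d(x)$ be the distance from $x$ to $\Gamma([0,\ell])$, and fix a small constant $\rho<\min(c_0/10,1/5)$. If $d(x)<5\rho$, Eq. (8) confines the parameters with $\|x-\Gamma(t)\|<5\rho$ to an interval of length $O(\rho)$. On that interval $\|x-\Gamma(t)\|^2$ is strongly convex. So there is a unique nearest parameter $\tau(x)\in(-1,\ell+1)$, and
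$$\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\langle x-\Gamma(\tau),\Gamma''(\tau)\rangle},\qquad\langle\nabla\tau,\Gamma'(\tau)\rangle\ge\tfrac12 .$$
The first two derivatives of $\tau$ are uniformly bounded. Let $\zeta=x-\Gamma(\Pi_{[0,\ell]}\tau)$, so that $\|\zeta\|=d$ and $\nabla(d^2)=2\zeta$.

*The plant.* Put $\Delta=d^2/\rho^2$ and choose smooth functions as follows.

- $\psi$ is nondecreasing, equals the identity on $[0,9]$, and is constant on $[16,\infty)$.
- $\chi_1$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
- $\chi_2$ equals $1$ on $[3,6]$ and $0$ outside $[2,9]$.
- $\theta'\ge0$, with $\theta'=0$ on $(-\infty,0]$ and $\theta'=1$ on $[\frac12,\infty)$.

Let $R=K_0+2$, and take $\lambda\in(0,1)$ with $\lambda R^2\le2\rho^2$ and $\lambda RK_0\le1/4$. On $U=\{\|x\|\le R\}\times[0,1]$, define
$$\Phi(x,w)=(1-w)\big(4\rho^2+\tfrac\lambda2\|x\|^2\big)+w\rho^2\psi(\Delta),\qquad a+\mathrm ib=\chi_1(\Delta)e^{-\mathrm i\tau}+\chi_2(\Delta)e^{\mathrm i\theta(\tau)} .$$
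This is an $L_0$-plant with $L_0$ independent of $n$ and $\ell$. The components of $F$ are
$$F_w=\rho^2(\psi(\Delta)-4)-\tfrac\lambda2\|x\|^2,\qquad F_x=(1-w)\lambda x+2w\psi'(\Delta)\zeta+(\chi_2^2\theta'(\tau)-\chi_1^2)\nabla\tau .$$

*Solutions lie at the end of the path.* Suppose that the residual is at most $\varepsilon<\rho^2$. The formula for $F_w$ gives $w\ge1-\varepsilon$ if $\Delta\le3$, and $w\le\varepsilon$ if $\Delta\ge6$. Note that $\|x\|\ge d$. If $\Delta\ge9$, then $F_x=\lambda x+O(\varepsilon)$, and the residual is at least $3\lambda\rho-O(\varepsilon)$. This is impossible for small $\varepsilon$.

So $\Delta<9$. Then $x$ is at distance at least $1$ from the boundary sphere, and $\|F_x\|\le\varepsilon$. Assume that $\tau\le\ell$. Then $\langle\zeta,\Gamma'(\tau)\rangle\le0$, with equality if $\tau\ge0$. If $\tau\le\frac12$, we also have $\nabla\tau=v_0$, $\langle x,v_0\rangle=\tau$ and $\langle\zeta,x\rangle=d^2$. These facts give the following bounds.

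| Region | Bound |
|---|---|
| $\Delta\le1$ | $\langle F_x,\Gamma'\rangle\le-\frac12+O(\varepsilon)$ |
| $1\le\Delta\le3$ | $\langle F_x,\zeta\rangle\ge2\rho^2-O(\varepsilon)$ |
| $3\le\Delta\le9,\ \tau\le\frac12$ | $\langle F_x,x\rangle\ge(1-w)\lambda d^2+2wd^2\ge3\lambda\rho^2$ |
| $3\le\Delta\le6,\ \tau\ge\frac12$ | $\langle F_x,\Gamma'\rangle\ge\frac12-\frac14$ |
| $6\le\Delta\le9,\ \tau\ge\frac12$ | $\Vert F_x\Vert\ge\lambda(c_0-3\rho)-O(\varepsilon)$ |

The last row uses Eq. (8) and $F_x=\lambda x+\alpha'\Gamma'(\tau)+O(\varepsilon)$ with $\alpha'\ge0$. Every row contradicts $\|F_x\|\le\varepsilon$ for a small constant $\varepsilon=\varepsilon_0$. Hence $\tau>\ell$, and $\|x-\Gamma(\ell)\|\le3\rho$.

*The end is hidden.* Consider an algorithm with $T$ evaluations, and count its output as query $T+1$. Take $\ell=3T+3$ and draw the $v_l$ independently and uniformly from the sphere. In a simulated run, answer query $j$ with the plant of length $3j$, or with zeros if $v_0,\dots,v_{3j}$ violate the inner-product condition. The $x$-component $x_j$ of query $j$ is then independent of all $v_l$ with $l>3j-3$.

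By concentration on the sphere, outside an event of probability $O(\ell^2e^{-n\nu^2/(2R^2)})$ the inner-product condition holds and $|\langle x_j,v_l\rangle|\le\nu$ for all $l>3j-3$. For $t>3j-1$, the point $\Gamma(t)$ is a combination of two such $v_l$ and has norm at least $c_0$. For small $\nu$, this gives $\|x_j-\Gamma(t)\|\ge c_0/2>5\rho$.

The truncated and full plants therefore agree near every query, and the real run equals the simulated run. Its output is farther than $5\rho$ from $\Gamma(\ell)$. Condition on the inner-product condition and take $c$ small to finish the proof. ∎

**Theorem V.2 (Non-reciprocal couplings are exponentially hard).** Consider Problem 1 without shared constraints. Suppose that, at some $y_0$, the matrix with off-diagonal blocks $A_{ij}=\nabla^2_{y^iy^j}g^i(y_0)$ and zero diagonal blocks is not reciprocal. Then there are $L,\varepsilon,c>0$, depending only on the coupling, such that the following holds for large $n$. Every randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $1/2$ for all $L$-plants with $n_i\le n$ needs at least $e^{cn}$ evaluations.

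*Proof.* First let the coupling be quadratic. By Eq. (6), there is an agent $i$ for which
$$\Sigma=A_{i,-i}H^{-1}A_{-i,i},\qquad H=Q_{-i}+A_{-i,-i},$$
is not symmetric for generic $Q_{-i}$. Fix such a $Q_{-i}$ with $H+H^T\succ2I$. Let $\Sigma_a$ be the skew part of $\Sigma$, and choose $e,e'$ with $e^T\Sigma_ae'=1$. Using the functions of Lemma V.1, give agent $i$ the plant
$$Y^i=ae+be',\qquad\Phi^i=\Phi+\tfrac12(Y^i)^T\Sigma Y^i .$$
Give every other agent a large ball in $\mathbb R^{k_j}$, the identity as output map, and the cost $\frac12(y^j)^TQ_jy^j$.

For fixed $y^i$, the other agents solve a strongly monotone variational inequality with the interior solution $-H^{-1}A_{-i,i}y^i$. The distance to this solution is at most a constant times the residual [24, Thm. 2.3.3]. At an $\varepsilon$-equilibrium, the price of agent $i$ is therefore $-\Sigma y^i+O(\varepsilon)$, and
$$F^i=\nabla\Phi-(DY^i)^T\Sigma_aY^i+O(\varepsilon)=\nabla\Phi+a\nabla b-b\nabla a+O(\varepsilon).$$
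Lemma V.1 applies for a small constant $\varepsilon$.

For a general coupling, let $(\tilde\Phi^j,\tilde Y^j)$ be the plants just constructed for $A$. For a small constant $s>0$, use
$$Y^j=y_0^j+s\tilde Y^j,\qquad\Phi^j=s^2\tilde\Phi^j-s\nabla_{y^j}g^j(y_0)^T\tilde Y^j-\tfrac{s^2}2(\tilde Y^j)^T\nabla^2_{y^jy^j}g^j(y_0)\tilde Y^j .$$
Each agent's gradient is $s^2$ times its gradient in the quadratic game, plus an $o(s^2)$ term that is uniform in $n$. By Eq. (1), an $s^2\varepsilon/2$-equilibrium is an $\varepsilon$-equilibrium of the quadratic game when $s$ is small. ∎

Theorems IV.7 and V.2 together prove the dichotomy.

### B. Dependence on Accuracy

We use the following result of Bernasconi, Castiglioni, Celli and Hollender [12, Problem 1 and Thm. 6.1]. Let $\hat f:[0,1]^{2d}\to[-1,1]$ and its gradient be $1$-Lipschitz. Put $s_l=1$ for $l\le d$ and $s_l=-1$ for $l>d$. For some $\varepsilon'=d^{-O(1)}$, a deterministic algorithm needs $2^{d^{\Omega(1)}}$ value and gradient queries, in the worst case, to find $x$ with
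$$s_l\,\partial_l\hat f(x)\,(x_l-x')\le\varepsilon'\qquad\text{for all }l\text{ and all }x'\in[0,1].\tag{9}$$

**Theorem V.3 (One zero-sum product is already hard).** Let $N=2$, $k_1=k_2=1$, $g^1=-g^2=y^1y^2$ and $L=1$, with no shared constraints. There is $c>0$ such that, for arbitrarily small $\varepsilon$, every deterministic algorithm needs $\exp(\varepsilon^{-c})$ evaluations in the worst case. This holds already in dimension $\mathrm{poly}(1/\varepsilon)$.

*Proof.* We build a game whose approximate equilibria all lie near one saddle point, and then place $\hat f$ there. Throughout, "polynomial" means polynomial in $d$.

*Two oscillators.* Let $T=10d+1$, $\kappa=T^{-9}$ and $m=T/\kappa$. Let $\sigma$ be a saturation at level $1$ with $|\sigma|\le2$. Put $V(q)=\int_0^q\sigma$ and $\bar\sigma(q)=T^4\sigma(q/T^4)$, and define
$$\mathcal A(q)=\sum_{j=0}^{m-1}\frac{(q_{j+1}-q_j)^2}{2\kappa}-\kappa\sum_{j=1}^{m-1}V(q_j).$$
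The minimizer chooses $u_0,\dots,u_{m-1}$ and the maximizer chooses $v_1,\dots,v_m$. With $v_0=0$ and $u_m=\bar\sigma(v_m)$, let
$$f_0=\tfrac12u_0^2+\mathcal A(u)-\mathcal A(v).$$
The only term involving both agents is the product $-u_{m-1}\bar\sigma(v_m)/\kappa$.

*Claim.* For large $d$, if $\|\nabla f_0\|\le\kappa^2$, then all $|u_j|,|v_j|<1$.

Write $\dot q_j=(q_{j+1}-q_j)/\kappa$. Up to errors of at most $\kappa^2$,
$$\dot q_j=\dot q_{j-1}-\kappa\sigma(q_j)\quad(q=u,v;\ 1\le j<m),\qquad\dot u_0=u_0,\qquad\dot v_{m-1}=\bar\sigma'(v_m)\dot u_{m-1}.$$
Each velocity sequence varies by at most $3T$. Hence $u_m=(1+T)\dot u_{m-1}+O(T^2)$ and $|v_m|\le T|\dot u_{m-1}|+O(T^2)$. Since $|u_m|\le|v_m|$, all velocities are $O(T^2)$ and all positions are $O(T^3)$. So $\bar\sigma$ is the identity near $v_m$, and the two states $(q_{m-1},\dot q_{m-1})$ differ by $O(\kappa^2)$.

Each step differs by $O(\kappa^2T^2)$ from the time-$\kappa$ flow of the Hamiltonian $\mathcal H=\dot q^2/2+V(q)$. We check that, for times $|t|\le T$, this flow is $O(T^5)$-Lipschitz on the convex invariant set $\{\mathcal H\le O(T^4)\}$. On the unit disc it is a rotation. On every other orbit, $1\le\|\nabla\mathcal H\|=O(T^2)$ and $\|\nabla^2\mathcal H\|\le1$. Write a solution of the linearized equation as
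$$\alpha X+\beta\,\nabla\mathcal H/\|\nabla\mathcal H\|^2,$$
where $X$ is the Hamiltonian field. Conservation of $\mathcal H$ makes $\beta$ constant. Since $X$ itself solves the linearized equation, substitution gives $|\dot\alpha|\le2|\beta|$. This proves the Lipschitz bound.

Summing the $m$ step errors, both sequences follow the flow, forwards and backwards, within $O(\kappa T^8)$. Their initial states therefore differ by $O(\kappa T^8)$. Since $v_0=0$ and $\dot u_0=u_0+O(\kappa^2)$, both initial states are $O(\kappa T^8)$. Hence all states are $O(\kappa T^8)=O(1/T)$, which proves the claim.

*Embedding $\hat f$.* In the region of the claim, $f_0=\frac12z^T\Theta z$ is quadratic in $z=(u,v)$. A tent function of height $1$ and half-width $h$ has $\int(\dot q^2-q^2)=2/h-2h/3$. This is $4/3$ for $h=1$ and $-4/3$ for $h=3$. Place $d$ tents of each kind in $[1,T-1]$, with unit gaps, and sample them in the $u$-coordinates. After normalization we obtain vectors $e_l$ with $e_l^T\Theta e_{l'}=s_l\delta_{ll'}$. Each $e_l^T\Theta z$ depends on $u$ alone.

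Let $\vartheta(t)=1/(1+e^{-t})$ and $K=4(1+\log(1/\varepsilon'))/\varepsilon'^2$. Define
$$t_l=e_l^T\Theta z/\gamma,\qquad x_l=\vartheta(t_l),\qquad f=f_0+K\gamma^2\hat f(x).$$
Choose $\gamma$ inverse-polynomial, so that the gradient of the added term is everywhere at most $\kappa^2/2$. If $\|\nabla f\|$ is below a suitable inverse polynomial, the claim applies. Taking the inner product of $\nabla f$ with $e_l/\gamma$ then gives
$$|t_l+K\vartheta'(t_l)\,s_l\partial_l\hat f(x)|\le1 .$$
Suppose that $s_l\partial_l\hat f>\varepsilon'$. Then $t_l\le1$. If also $x_l>\varepsilon'$, then $t_l>-\log(1/\varepsilon')$ and $\vartheta'(t_l)\ge\varepsilon'/4$, contrary to the choice of $K$. So $x_l\le\varepsilon'$. Symmetrically, $s_l\partial_l\hat f<-\varepsilon'$ implies $x_l\ge1-\varepsilon'$. Thus Eq. (9) holds.

*Control sets and scaling.* The gradient $\nabla_uf$ is a positive definite linear map of $u$, with least eigenvalue at least inverse-polynomial, plus a polynomially bounded term. The same holds for $-\nabla_vf$ once $u$ is polynomially bounded. Choose balls of polynomial radius about the origin, first for $u$ and then for $v$. We do this so that each agent's gradient $F$ and control $w$ satisfy $\langle F,w\rangle\ge1$ beyond half the radius.

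The projection inequality gives $\langle F,w\rangle\le r\,(\|F\|+\|w\|)$, where $r$ is the residual. A small inverse-polynomial residual therefore puts both controls within half the radius, where it equals the gradient norm.

Finally, divide the private costs by $s^2$ and the outputs by $s$, for a large polynomial $s$. This gives $1$-plants with the coupling $y^1y^2$. By Eq. (1), the required accuracy remains inverse-polynomial. Each evaluation uses at most one value and one gradient of $\hat f$, so the bound of [12] applies. ∎

## VI. Application to Pursuit and Racing Games

The results give a complete three-way classification for two common families. Call a strongly connected component *balanced* if it admits nonzero weights with $c_iA_{ij}=c_jA_{ji}^T$.

**Corollary VI.1.** Consider a quadratic coupling without shared constraints. Suppose that $N=2$, or that every nonzero block $A_{ij}$ has rank at least two.

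1. If every component is balanced with positive weights, $O(\varepsilon^{-2})$ evaluations suffice.
2. If every component is balanced and one needs weights of both signs, $\exp(O(\varepsilon^{-4}))$ evaluations suffice. For some $L$ and $c>0$, deterministic methods need $\exp(\varepsilon^{-c})$ for arbitrarily small $\varepsilon$.
3. Otherwise, randomized methods need $e^{\Omega(n)}$ evaluations for some fixed $L$ and $\varepsilon$.

*Proof.* For a component with at least two agents, cases (b) and (c) of Lemma IV.5 produce a block of rank one. If $N=2$, case (c) is impossible and (b) implies (a). So reciprocity forces every component to be balanced, and Theorem V.2 gives item 3.

For the upper bounds, apply Theorem IV.2 to the components in order, as in Theorem IV.7. With positive weights and no $\xi$, the system in Lemma IV.1 is an explicit forward recursion, so a single schedule suffices.

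In item 2, two adjacent agents have $c_ic_j<0$. Choose $e,e'$ with $e^TA_{ij}e'=1$. Give these agents the plants of Theorem V.3, with outputs along $e$ and $e'$, and multiply the second private cost by $|c_i/c_j|$. Give all other agents zero output. This reproduces the game of Theorem V.3, with residuals changed by at most a constant factor. ∎

### A. Lady-Bandit-Guard Games

Let the outputs be terminal positions in $\mathbb R^d$, with $g^i=\sum_jw_{ij}\|y^i-y^j\|^2$. Then $A_{ij}=-2w_{ij}I$. Suppose that the bandit chases the lady and avoids the guard, the lady flees the bandit, and the guard chases the bandit. This coupling is balanced with weights of both signs, so it is dimension-free.

Now let the guard also want to stay near the lady, who ignores the guard. For $d\ge2$, any nonzero weight on this preference moves the coupling to item 3. For $d=1$, it remains dimension-free by Theorem IV.4.

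### B. Collision Penalties

Add a common smooth penalty $b(y^1-y^2)$ to the pursuit-evasion costs $\pm\|y^1-y^2\|^2$. The cross blocks become $-2I-\nabla^2b$ and $2I-\nabla^2b$. Wherever $\nabla^2b$ is not a multiple of the identity, they are nonzero and not proportional. Theorem V.2 then applies, although the game without the penalty is dimension-free.

### C. Racing

Suppose that the cars interact only through their terminal progress. Theorem IV.4 then covers any number of cars, any plants satisfying Assumption 1, and any smooth rewards for relative progress. Each car can build its library before the rewards are chosen, given only a bound on their derivatives. Collision constraints between planar positions are outside this theorem.

## VII. Conclusions

For smooth non-convex agents with convex control sets, a fixed quadratic coupling and no shared constraints, first-order equilibria have dimension-free evaluation complexity exactly when the coupling is reciprocal. Every reciprocal coupling is assembled from signed potential games and general-sum games with scalar outputs. Both classes have explicit dimension-free bounds, also for nonlinear couplings, and neither admits a deterministic bound polynomial in $1/\varepsilon$. Open questions include the optimal exponents, an explicit bound for all reciprocal couplings, and whether a nonlinear coupling is dimension-free whenever its linearization is reciprocal at every point.
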